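# Bandit Multiclass Linear Classification: Deterministic Algorithms with Subpolynomial Dependence on the Margin

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider online classification with $K$ classes and bandit feedback, on examples from the unit ball of $\mathbb R^d$ that are weakly linearly separable with margin $\gamma$. For fixed $K$, the efficient algorithm of Beygelzimer et al. (2019) is randomized and makes $2^{O(\log^2(1/\gamma))}$ mistakes in expectation. We strengthen this guarantee in two ways.

1. For every fixed $K$ and $\epsilon>0$, an efficient algorithm makes at most $\gamma^{-\epsilon}\,2^{O(\log^K(d+1))}$ mistakes. The dependence on the margin becomes subpolynomial, at a cost quasipolynomial in the dimension. A sharper form of the bound never exceeds $2^{O(\log^2(1/\gamma))}$.
2. The algorithm is deterministic and learns only from its wrong guesses. Its bound holds on every run, in every dimension.

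The main tool is a new theorem about finite point sets. It replaces separating polynomials by correlated monomials of much lower degree.

## 1 Introduction

Bandit multiclass linear classification (Kakade et al., 2008) is the following game.

> **Protocol 1.** In each round $t=1,\dots,T$:
> 1. The adversary picks $(x_t,y_t)\in\mathbb R^d\times[K]$ and shows $x_t$.
> 2. The learner guesses $\hat y_t\in[K]$.
> 3. The learner is told only whether $\hat y_t=y_t$.

A learner is *efficient* if it runs in time polynomial in $K$, $d$, $1/\gamma$ and $T$. For weakly separable examples, Beygelzimer et al. (2019) gave an efficient randomized learner whose expected number of mistakes is

$$\min\left(2^{\widetilde O(K\log^2(1/\gamma))},\ 2^{\widetilde O(\sqrt{1/\gamma}\,\log K)}\right),\tag{1}$$

where $\widetilde O(u)=O(u\operatorname{polylog}u)$. We improve the first term, which is the relevant one for few classes and a small margin. Throughout, $\log$ has base 2 and

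$$\Lambda=\log(1/\gamma),\qquad \lambda=\log\min(d+1,\,1/\gamma)\le\Lambda .$$

| Result | Logarithm of the mistake bound | Learner |
|---|---|---|
| Beygelzimer et al. (2019) | $\widetilde O(K\Lambda^2)$ | randomized |
| Theorem 2 | $O(K^2\log K\cdot\Lambda^2)$ | deterministic |
| **Theorem 5** | $K^{O(1)}\,\Lambda^{1-\frac1{K-1}}\,\lambda^{1+\frac1{K-1}}$ | deterministic |
| Corollary 7 | $\widetilde O\big(K\,\Lambda^{1-\frac1{K-1}}\,\lambda^{1+\frac1{K-1}}\big)$ | randomized |

The main point is that the exponent of $\Lambda$ is below one for every $K$. For fixed $K$, the number of mistakes is $\gamma^{-o(1)}$ whenever $\log(d+1)=o(\Lambda^{1/K})$. Merely counting the dimension of the feature space behind (1) gives $\gamma^{-O(\log d)}$, which is superpolynomial as soon as $d$ is unbounded.

The proof of (1) separates each class from the others by a polynomial, and such a polynomial needs degree $\Omega(\Lambda)$. We avoid separation. Our learner steers its guesses so that, on some small set of its mistakes, they are nearly uncorrelated with every low-degree monomial in the true score differences. We then show that no small set of wrong guesses has this property.

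The results have two limits. When $d\ge\gamma^{-\Omega(1)}$ and $K$ is fixed, the exponent is still of order $\Lambda^2$, and the gain is only that randomness is removed. We also do not improve the second term of (1).

## 2 Related work

Kakade et al. (2008) introduced the Banditron, whose mistake bound on separable data grows like $\sqrt T$. They also gave an inefficient learner with $O(K^2d\log(d/\gamma))$ mistakes. Daniely and Helbertal (2013) gave an inefficient learner with $\widetilde O(K/\gamma^2)$ mistakes. The closest work to ours is Beygelzimer et al. (2019), whose analysis was refined by Fakcharoenphol and Prompak (2019) under an additional group structure. Mousavi-Hosseini and Erdogdu (2026) obtain $\widetilde O(K/\gamma^2)$ mistakes efficiently, but their learner uses a separate exploratory query on the same example. Protocol 1 does not allow this.

Each class is an intersection of $K-1$ halfspaces. The polynomials used to learn such sets come from Newman (1964) and Beigel et al. (1995), through Klivans et al. (2004) and Klivans and Servedio (2008). Sherstov (2013) showed that degree $\Omega(\Lambda)$ is necessary for two halfspaces. Bun and Juvekar (2026) showed that, with $O(d)$-bit points and weights, any fixed embedding that linearizes intersections of two halfspaces has dimension $2^{\Omega(d)}$.

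Recent PAC learners for intersections of $k$ halfspaces take time $2^{\sqrt d(\log d)^{O(k)}}$ (Alman et al., 2026), $2^{O(\sqrt{d\Lambda\log k})}$ (Patel and Vempala, 2026), and $2^{O(\sqrt d)}$ for $k=2$ (Lu, 2026), up to polynomial factors. These bounds are polynomial in $1/\gamma$ only for $d=O(\Lambda^2)$.

We borrow several tools. Each level of our main algorithm is a variant of the second-order Perceptron (Cesa-Bianchi et al., 2005). Routing examples to levels by their leverage resembles SupLinRel (Auer, 2002). It serves as an online form of the outlier removal of Blum et al. (1998) and Dunagan and Vempala (2004). We also use the transference theorem of Banaszczyk (1993), in its classical role as a quantitative Kronecker theorem.

## 3 Separability and wrong guesses

Write $[n]=\{1,\dots,n\}$. We assume $K\ge3$, $0<\gamma\le1/2$ and $\|x_t\|\le1$.

**Definition 1** (Weak linear separability). The examples are *weakly linearly separable with margin $\gamma$* if some $w_1,\dots,w_K$ with $\sum_i\|w_i\|^2\le1$ satisfy $\langle w_{y_t}-w_i,x_t\rangle\ge\gamma$ for all $t$ and all $i\ne y_t$.

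Our learners store a *record* $(x,g)$ when the guess $g$ is wrong on $x$. Let

$$\chi_i(g)=\mathbb 1[g=i]-1/K .$$

For a list $B$ of records and a feature map $\phi$, put $b_i=\sum_{(x,g)\in B}\chi_i(g)\phi(x)$. For every label $g$,

$$\sum_i b_i=0,\qquad \sum_i\chi_i(g)\,b_i=b_g,\qquad \sum_i\chi_i(g)^2\le1.\tag{2}$$

## 4 Algorithm for data of arbitrary dimension

The first algorithm uses the same rational kernel $k(x,x')=1/(1-\frac12\langle x,x'\rangle)$ as Beygelzimer et al. (2019). It has no parameters and does not explore. It guesses the label that has failed least on similar examples.

> **Algorithm 1.** Start with an empty list $B$. In round $t$:
> 1. Guess the smallest $i$ that minimizes $\sum_{(x,g)\in B:\,g=i}k(x,x_t)$.
> 2. If the guess is wrong, append $(x_t,\hat y_t)$ to $B$.

**Theorem 2** (Dimension-free mistake bound). *On examples that are weakly linearly separable with margin $\gamma$, Algorithm 1 makes at most $2^{O(K^2\log K\cdot\Lambda^2)}$ mistakes.*

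The proof is in Appendix A.

## 5 From separating polynomials to correlated monomials

The second algorithm has integer parameters $n\ge10$ and $L\ge\log(d+1)$. Define

$$N=(d+1)^n,\qquad \phi(x)=(1,x)^{\otimes n}\in\mathbb R^N,\qquad Q=nLN,\qquad \rho=4^{-nL}.$$

The algorithm keeps lists of records $B_1,B_2,\dots$, called *levels*. Level $j$ has the vectors $b_{j,i}$ of Section 3 and the matrix

$$A_j=\rho I+\sum_{(x,g)\in B_j}\phi(x)\phi(x)^\top .$$

> **Algorithm 2.** Start with all levels empty. In round $t$:
> 1. Find the first level $j$ with $\phi(x_t)^\top A_j^{-1}\phi(x_t)\ge Q^{-2}$.
> 2. Guess the smallest $i$ that minimizes $b_{j,i}^\top A_j^{-1}\phi(x_t)$.
> 3. If the guess is wrong, append $(x_t,\hat y_t)$ to $B_j$.

Since $\|\phi(x_t)\|\ge1$, the search never passes an empty level.

The vectors $\phi(x)$ need not be formed, because $\langle\phi(x),\phi(x')\rangle=(1+\langle x,x'\rangle)^n$. Let $G$ be the Gram matrix of a level. Let $\mathbf k$ list the inner products of its feature vectors with $\phi(x_t)$, and let $\boldsymbol\chi_i$ list its values $\chi_i(g)$. The quantities in steps 1 and 2 equal

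$$\rho^{-1}\left(\|\phi(x_t)\|^2-\mathbf k^\top(G+\rho I)^{-1}\mathbf k\right)\qquad\text{and}\qquad\boldsymbol\chi_i^\top(G+\rho I)^{-1}\mathbf k .$$

So a round takes time polynomial in $K$, $d$, $n$, $L$ and the number of earlier mistakes.

The next theorem needs no separability and holds for any number of labels, including two. It is proved in Appendix B.

**Theorem 3** (Balancing). *At any time in a run of Algorithm 2, the following hold.*

1. *Every level has fewer than $Q^4$ records.*
2. *Suppose that $B_{Q+1}$ contains an example $x^*$. Let $\mathcal P$ be a set of at most $2^n$ functions $p=\langle c,\phi(\cdot)\rangle$, each with $\|c\|\le1$, $|p|\le1$ on the unit ball, and $|p(x^*)|\ge2^{-nL}$. Then some level $B$ satisfies, for all $p\in\mathcal P$ and all labels $i$,*

$$\sum_{(x,g)\in B}|p(x)|\ge2^{-nL},\qquad\Big|\sum_{(x,g)\in B}\chi_i(g)p(x)\Big|\le\frac{11}{\sqrt Q}\sum_{(x,g)\in B}|p(x)| .$$

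Our main technical result says that a short list of wrong guesses cannot be balanced in this way. Let $m=\binom K2$. Given score functions $f_1,\dots,f_K$, set $a_e=f_i-f_j$ for each pair $e=\{i<j\}$. For a list $B$ and $\alpha\in\mathbb R^m$, let

$$Z(\alpha)=\sum_{(x,g)\in B}\ \prod_e|a_e(x)|^{\alpha_e}.$$

For an integer vector $\beta$, write $a^\beta=\prod_e a_e^{\beta_e}$.

**Theorem 4** (Monomial correlation). *Suppose that every record $(x,g)\in B$ has $0<|a_e(x)|\le1$ for all $e$, and $g\ne\arg\max_i f_i(x)$. Let the positive integer $D$ and the reals $\ell,R\ge1$ satisfy*

$$\ln|B|\le\ell\le DR,\qquad Z(3D,\dots,3D)\ge\exp(-3mDR),\qquad D^K\ge K^{26K}\,\ell\,R^{K-2}.\tag{3}$$

*Then there are $\beta\in[3D]^m$ and $i\in[K]$ with*

$$\Big|\sum_{(x,g)\in B}\chi_i(g)\,a^\beta(x)\Big|\ge\frac{Z(\beta)}{2K^2}.$$

We have not optimized the powers of $K$. Together, Theorems 3 and 4 give the main result.

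**Theorem 5** (Mistake upper bound). *There is an efficient deterministic algorithm that, given $K$, $d$ and $\gamma$, makes at most*

$$2^{\,K^{O(1)}\,\Lambda^{1-1/(K-1)}\,\lambda^{1+1/(K-1)}}$$

*mistakes on every sequence that is weakly linearly separable with margin $\gamma$.*

**Corollary 6** (Fixed number of classes). *For fixed $K$ and $\epsilon>0$, this bound is at most $\gamma^{-\epsilon}\,2^{O(\log^K(d+1))}$.*

Indeed, with $r=K-1$, the weighted AM–GM inequality gives $C\Lambda^{1-1/r}(\lambda^K)^{1/r}\le\epsilon\Lambda+C^r\epsilon^{1-r}\lambda^K$ for every $C>0$.

With randomization we also keep the dependence on $K$ of (1). The proof is in Appendix D.

**Corollary 7** (Growing number of classes). *Under the same assumptions, an efficient randomized algorithm makes at most $2^{\widetilde O(K\Lambda^{1-1/(K-1)}\lambda^{1+1/(K-1)})}$ mistakes in expectation.*

### 5.1 Proof of Theorem 5

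If $d+1>1/\gamma$, then $\lambda=\Lambda$ and Theorem 2 suffices. Otherwise $\lambda=\log(d+1)$, and we run Algorithm 2 with

$$L=\lceil\log(8K^2/\gamma)\rceil,\qquad D=\left\lceil K^{44}(\lambda L^{K-2})^{1/(K-1)}\right\rceil,\qquad n=3mD .$$

This is efficient. Since $L\le D^2$, we have $nL\le n^3\le2^n$, and hence $\log Q\le2n\lambda$.

We claim that level $Q+1$ stays empty. By part 1 of Theorem 3, the number of mistakes is then at most $Q^5\le2^{10n\lambda}$. This is the stated bound, because $L=O(\Lambda\log K)$.

Suppose instead that at some time $B_{Q+1}$ contains an example $x^*$. Draw $o_1,\dots,o_K$ independently and uniformly from $[0,\gamma/2]$, and set

$$f_i(x)=\tfrac12\left(\langle w_i,x\rangle+o_i\right).$$

The true label still has the strictly largest score on every example. Almost surely, no $a_e$ vanishes on a stored example. For each $e$,

$$\Pr\left[|a_e(x^*)|<2^{-L}\right]\le8\cdot2^{-L}/\gamma\le K^{-2}.$$

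We can therefore fix offsets for which no $a_e$ vanishes on a stored example and $|a_e(x^*)|\ge2^{-L}$ for all $e$.

Each $a_e$ is bounded by 1 on the unit ball. It is the inner product of $(1,x)$ with a vector of norm at most 1, and so is the constant function 1. Taking tensor products shows that $\mathcal P=\{a^\beta:\beta\in[3D]^m\}$ meets the conditions of Theorem 3. Its size is at most $(3D)^m\le2^n$.

We obtain a level $B$ with $Z(3D,\dots,3D)\ge2^{-3mDL}$ and

$$\Big|\sum_{(x,g)\in B}\chi_i(g)a^\beta(x)\Big|\le\frac{11\,Z(\beta)}{\sqrt Q}<\frac{Z(\beta)}{2K^2}\qquad\text{for all }i\text{ and }\beta\in[3D]^m.\tag{4}$$

Put $\ell=12K^2D\lambda$ and $R=12K^2L$. Then $\ln|B|\le4\log Q\le8n\lambda\le\ell\le DR$. Using $12K^2\le K^5$ and $26K\le39(K-1)$, we also get

$$K^{26K}\ell R^{K-2}\le K^{44(K-1)}\,D\,\lambda L^{K-2}\le D^K .$$

So (3) holds, and Theorem 4 contradicts (4). ∎

### 5.2 Proof of Theorem 4

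**Overview.** Let $v(x)=(\ln|a_e(x)|)_e$ and $F=\ln Z$. Let $\pi_\alpha$ be the distribution on $B$ that gives the record $(x,g)$ mass $\exp(\langle\alpha,v(x)\rangle-F(\alpha))$. Then

$$\frac1{Z(\beta)}\sum_{(x,g)\in B}\chi_i(g)a^\beta(x)=\mathbb E_{\pi_\beta}\left[\chi_i(g)\operatorname{sgn}a^\beta(x)\right].\tag{5}$$

The sign of $a^\beta$ depends only on $\beta$ modulo 2. Under any single distribution, one of these signs correlates with some $\chi_i$. It is therefore enough to find integer vectors $\beta$ of all parities whose distributions $\pi_\beta$ nearly agree.

Near a typical $\alpha$ of size $D$, the distribution survives a step of only about $\sqrt{D/R}$ along a coordinate. This can be far below one. Along the ray through $\alpha$, however, it survives a step of about $D/\sqrt\ell$, because its entropy is at most $\ell$. Moreover, only $K-1$ of the $m$ directions matter, since the differences of $K$ numbers have at most $K-1$ orders of magnitude. So $\pi_\alpha$ is stable in a long thin tube of volume about $(D^K/(\ell R^{K-2}))^{1/2}$. By (3) this volume is large, and a tube with a random direction then contains integer points of all parities.

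**Flat vectors.** The function $F$ is smooth and convex on $\mathbb R^m$. Its gradient and Hessian at $\alpha$ are the mean and covariance of $v$ under $\pi_\alpha$. Set

$$\kappa=\frac1{8K^4},\qquad\tau=\frac1{16K^3\sqrt\ell},\qquad\delta=\frac{\sqrt{D/R}}{10K^4}.$$

Call $z\in\mathbb R^m$ *flat at $\alpha$* if

$$\Delta_z(\alpha):=F(\alpha+z)+F(\alpha-z)-2F(\alpha)\le\kappa .$$

**Gap partitions.** Sorting the scores of an example produces $K-1$ consecutive gaps. Order these gaps by length, breaking ties arbitrarily. Assign each pair of classes to the longest gap that lies between their scores. This splits the $m$ pairs into nonempty parts $C_1,\dots,C_{K-1}$, which we call a *gap partition*.

If $e$ and $e'$ share a part in the gap partition of $x$, then $|v_e(x)-v_{e'}(x)|\le\ln K$. A gap partition is determined by the order of the scores and the order of the gaps, so there are at most $K^{2K}$ of them. Fix a representative $e_j$ of each part $C_j$, and write $\mathbf 1_e$ for the coordinate vectors of $\mathbb R^m$.

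In the next two lemmas, $\alpha$ is uniform on $[D,2D]^m$. Both are proved in Appendix C.

**Lemma 8** (Flat directions). *With probability at least $1/2$, there is a gap partition for which the following $m+1$ vectors are flat at $\alpha$:*

$$\tau\alpha,\qquad\delta\mathbf 1_{e_j},\qquad K^2(\mathbf 1_e-\mathbf 1_{e_j})\qquad\big(j\in[K-1],\ e\in C_j\setminus\{e_j\}\big).\tag{6}$$

**Lemma 9** (Integer points). *With probability greater than $1/2$, the following holds for every gap partition and every $\sigma\in\{0,1\}^m$. There is $\beta\in\sigma+2\mathbb Z^m$ such that $\beta-\alpha$ is a linear combination of the vectors (6) with coefficients in $[-K^{-2},K^{-2}]$.*

Fix an $\alpha$ that satisfies both conclusions, and take the partition from Lemma 8. Let $y(x)=\arg\max_i f_i(x)$. On every record,

$$\sum_i\chi_i(g)\,\mathbb 1[y(x)=i]=-1/K .$$

The indicator $\mathbb 1[y=i]=\prod_{j\ne i}\frac12\big(1+\operatorname{sgn}(f_i-f_j)\big)$ is an average of functions $\pm\operatorname{sgn}a^\sigma$ with $\sigma\in\{0,1\}^m$. Hence some $i$ and $\sigma$ satisfy

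$$\left|\mathbb E_{\pi_\alpha}[\chi_i(g)\operatorname{sgn}a^\sigma(x)]\right|\ge K^{-2}.\tag{7}$$

Take $\beta$ from Lemma 9 for this $\sigma$. Since $m+1\le K^2$, the vector $\beta-\alpha$ lies in the convex hull of the vectors (6) and their negatives. In particular,

$$\|\beta-\alpha\|_\infty\le\max(2\tau D,\delta,K^2)\le D/2,$$

so $\beta\in[3D]^m$.

The function

$$z\mapsto\mathrm{KL}(\pi_\alpha\|\pi_{\alpha+z})=F(\alpha+z)-F(\alpha)-\langle\nabla F(\alpha),z\rangle$$

is convex and nonnegative. Its values at $z$ and $-z$ add up to $\Delta_z(\alpha)$. It is therefore at most $\kappa$ on the convex hull above. Pinsker's inequality gives

$$\|\pi_\alpha-\pi_\beta\|_1\le\sqrt{2\kappa}=\frac1{2K^2}.$$

Since $|\chi_i|\le1$ and $\operatorname{sgn}a^\beta=\operatorname{sgn}a^\sigma$ on $B$, the theorem follows from (5) and (7). ∎

## Appendix A. Proof of Theorem 2

Let $s=\lceil\log(2/\gamma)\rceil$ and $q=\lceil\log K\rceil$. Following Newman (1964) and Beigel et al. (1995), define

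$$P(z)=\prod_{l=1}^s(z+2^{-l})^{2q},\qquad\bar P(z)=P(z)+P(-z).$$

These polynomials satisfy

$$\bar P(z)\ge2^{-2qs^2}\quad(z\in\mathbb R),\qquad 0\le P(-z)\le K^{-3}\bar P(z)\quad(\gamma/2\le z\le1).\tag{8}$$

The first bound follows from $\bar P(z)\ge P(|z|)$. For the second, choose $l\in[s]$ with $2^{-l}\le z\le2^{1-l}$. The ratio $|z-2^{-l}|/(z+2^{-l})$ is at most $1/3$ for this $l$ and at most 1 for the others. Thus $P(-z)\le9^{-q}P(z)$.

Let $z_{ij}(x)=\frac12\langle w_i-w_j,x\rangle$, $m=\binom K2$ and $n=2qsm$. Define

$$W=\prod_{\{j,l\}}\bar P(z_{jl}),\qquad p_i=\prod_{j\ne i}P(z_{ij})\prod_{\{j,l\}\not\ni i}\bar P(z_{jl}).$$

By (8), $W\ge2^{-ns}$ and every $p_i$ is nonnegative. On a record $(x,g)$ with true label $y$, (8) also gives $p_g\le K^{-3}W$ and $p_y\ge(1-K^{-2})W$. Therefore

$$\sum_i\chi_i(g)p_i(x)\le p_g(x)-\frac{p_y(x)}K\le-\frac{2^{-ns}}{2K}.\tag{9}$$

The rational kernel has the feature map $\psi(x)=\bigoplus_{j\ge0}2^{-j/2}x^{\otimes j}$, with $\|\psi(x)\|^2\le2$. Consider a product of $n$ affine functions whose constant terms and linear parts have norm at most 1. Expanding it shows that it equals $\langle c,\psi(x)\rangle$ with $\|c\|\le(1+\sqrt2)^n\le3^n$. Each $p_i$ is a sum of at most $2^m$ such products, so $p_i=\langle c_i,\psi(\cdot)\rangle$ with $\|c_i\|\le2^m3^n$.

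Form the vectors $b_i$ with $\psi$. The guess $g$ of Algorithm 1 minimizes $\langle b_i,\psi(x_t)\rangle$, so $\langle b_g,\psi(x_t)\rangle\le0$ by (2). Again by (2), each mistake increases $\sum_i\|b_i\|^2$ by at most 2. After $M$ mistakes, summing (9) and applying Cauchy–Schwarz gives

$$\frac{M\,2^{-ns}}{2K}\le\Big|\sum_i\langle b_i,c_i\rangle\Big|\le\sqrt{2M}\cdot\sqrt K\,2^m3^n .$$

Hence $M\le8K^3\,4^m\,9^n\,4^{ns}=2^{O(K^2\log K\cdot\Lambda^2)}$. ∎

## Appendix B. Proof of Theorem 3

**Part 1.** Fix a level and drop its index. Let

$$\Phi=\ln\det(A/\rho),\qquad\Psi=\sum_i b_i^\top A^{-1}b_i .$$

Both start at zero. Suppose $(x,g)$ is appended, and let $u=\phi(x)^\top A^{-1}\phi(x)\ge Q^{-2}$. Then $\Phi$ grows by $\ln(1+u)\ge Q^{-2}/2$.

The new matrix $A'$ satisfies $A'^{-1}\preceq A^{-1}$ and $A'^{-1}\phi(x)=A^{-1}\phi(x)/(1+u)$. The choice of $g$ and (2) give $b_g^\top A^{-1}\phi(x)\le0$. Expanding with (2), we find that $\Psi$ grows by at most

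$$\frac{2b_g^\top A^{-1}\phi(x)+u}{1+u}\le\frac u{1+u}\le\ln(1+u).$$

Thus $\Psi\le\Phi$ and $|B|\le2Q^2\Phi$ at all times.

We have $\|\phi(x)\|^2\le2^n$ and $\log Q\le2nL$. So, as long as $|B|\le Q^4$,

$$\Phi\le N\ln\left(1+Q^4\,2^n\,4^{nL}\right)\le12nLN=12Q .$$

This forces $|B|\le24Q^3<Q^4$. The level therefore never reaches size $Q^4$, and $\Psi\le12Q$ throughout.

**Part 2.** For $p\in\mathcal P$ and $j\le Q+1$, let $\mu_j(p)$ be the maximum of $|p|$ over the examples in $B_j,\dots,B_{Q+1}$. Then

$$1\ge\mu_1(p)\ge\dots\ge\mu_{Q+1}(p)\ge2^{-nL}.$$

So $\mu_j(p)>2\mu_{j+1}(p)$ for fewer than $nL$ indices $j$. Since $nL|\mathcal P|\le Q$, some $j\le Q$ has $\mu_j(p)\le2\mu_{j+1}(p)$ for all $p\in\mathcal P$. We take $B=B_j$.

Fix $p=\langle c,\phi(\cdot)\rangle\in\mathcal P$, and write $\mu=\mu_j(p)$ and $Z_p=\sum_{(x,g)\in B}|p(x)|$. Because $\rho\|c\|^2\le\mu^2$,

$$c^\top A_jc\le\mu^2+\mu Z_p.\tag{10}$$

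Every example $x$ in a later level had $\phi(x)^\top A_j^{-1}\phi(x)<Q^{-2}$ when it arrived. This remains true, since $A_j$ only grows. By Cauchy–Schwarz, $p(x)^2\le Q^{-2}\,c^\top A_jc$ for all such $x$. Hence

$$\mu^2\le4\mu_{j+1}(p)^2\le4Q^{-2}(\mu^2+\mu Z_p),$$

which gives $\mu\le5Q^{-2}Z_p$. In particular, $Z_p\ge\mu\ge2^{-nL}$. Substituting into (10) gives $c^\top A_jc\le10Q^{-2}Z_p^2$. Finally,

$$\langle b_{j,i},c\rangle^2\le\left(b_{j,i}^\top A_j^{-1}b_{j,i}\right)\left(c^\top A_jc\right)\le\frac{120\,Z_p^2}{Q}.\qquad∎$$

## Appendix C. Proofs of Lemmas 8 and 9

### C.1 Proof of Lemma 8

We bound the probabilities of four bad events by $1/8$ each. We use the identity

$$h(r)+h(-r)-2h(0)=\int_{-r}^r(r-|u|)\,h''(u)\,du,\tag{11}$$

valid for smooth $h$ and $r>0$. Note also that (3) implies $D\ge K^{26}R^{1/3}$.

**The radial direction.** The entropy of $\pi_\alpha$ is $S(\alpha)=F(\alpha)-\langle\alpha,\nabla F(\alpha)\rangle$. It lies in $[0,\ell]$ for every $\alpha$. For the convex function $h(t)=F(t\alpha)$ we have $\frac d{dt}S(t\alpha)=-t\,h''(t)$. By (11),

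$$\Delta_{\tau\alpha}(\alpha)\le\tau\int_{1-\tau}^{1+\tau}h''(t)\,dt\le2\tau\left[S((1-\tau)\alpha)-S((1+\tau)\alpha)\right].$$

In each coordinate, the laws of $(1-\tau)\alpha$ and $(1+\tau)\alpha$ are at total variation distance $4\tau/(1+\tau)$. So the bracket has expectation at most $4m\tau\ell$, and

$$\mathbb E\,\Delta_{\tau\alpha}(\alpha)\le8m\tau^2\ell\le\kappa/8 .$$

By Markov's inequality, $\tau\alpha$ fails to be flat with probability at most $1/8$.

**The coordinate directions.** All partial derivatives of $F$ are nonpositive, because $v\le0$. For $\zeta\in[D/2,3D]^m$, this and (3) give $F(\zeta)\ge-3mDR$. Hence

$$\sum_e\zeta_e\,(-\partial_eF(\zeta))=S(\zeta)-F(\zeta)\le(1+3m)DR .$$

It follows that $0\le-\partial_eF(\zeta)\le3K^2R$. Integrating $\partial_e^2F$ over the coordinate $\alpha_e$, we get

$$\mathbb E\,\partial_e^2F(\alpha+u\mathbf 1_e)\le3K^2R/D\qquad(|u|\le D/2).\tag{12}$$

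By (11) and (12), $\mathbb E\,\Delta_{\delta\mathbf 1_e}(\alpha)\le3K^2R\delta^2/D=3/(100K^6)$. So the probability that some $\delta\mathbf 1_e$ is not flat is at most $3m/(100K^6\kappa)<1/8$.

**The choice of the partition.** By (12) and Markov's inequality, except with probability $1/8$,

$$\mathbb E_{\pi_\alpha}\|v-\nabla F(\alpha)\|^2=\operatorname{tr}\nabla^2F(\alpha)\le16K^4R/D .$$

In that case some example $x$ in $B$ has $\|v(x)-\nabla F(\alpha)\|\le4K^2\sqrt{R/D}$. We choose its gap partition. Any $e,e'$ in the same part then satisfy

$$|\partial_eF(\alpha)-\partial_{e'}F(\alpha)|\le\theta:=8K^2\sqrt{R/D}+\ln K.\tag{13}$$

**The directions within a part.** Fix any $e\ne e'$ and let $z=\mathbf 1_e-\mathbf 1_{e'}$. Call $\alpha$ *bad* for $\{e,e'\}$ if (13) holds but $K^2z$ is not flat at $\alpha$.

Consider a line parallel to $z$, parametrized by $t=\alpha_e$. The derivative of $F$ along it is the nondecreasing function $h(t)=\partial_eF-\partial_{e'}F$. By convexity,

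$$\Delta_{K^2z}(\alpha)\le K^2\left(h(t+K^2)-h(t-K^2)\right).$$

Let $\bar h$ be $h$ clipped to $[-\theta-1,\theta+1]$. At a bad point,

$$\bar h(t+K^2)-\bar h(t-K^2)\ge\kappa/K^2 .$$

If neither value is clipped, this follows from the previous display. Otherwise the left side is at least 1, because $|h(t)|\le\theta$.

The left side is nonnegative for all $t$, and its integral over $\mathbb R$ is at most $4K^2(\theta+1)$. So on each line the bad values of $t$ have measure at most $32K^8(\theta+1)$.

The sum $\alpha_e+\alpha_{e'}$ ranges over an interval of length $2D$. By Fubini's theorem, $\alpha$ is bad for $\{e,e'\}$ with probability at most $64K^8(\theta+1)/D$. There are at most $K^4/8$ choices of $\{e,e'\}$. Using $D\ge K^{26}R^{1/3}$, the total probability is at most

$$\frac{8K^{12}(\theta+1)}D\le64K^{-25}+8K^{-13}<\frac18 .$$

Outside the four bad events, all the vectors (6) are flat. ∎

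### C.2 Proof of Lemma 9

Banaszczyk (1993) proved that for every full-rank lattice in $\mathbb R^r$, the covering radius times the length of a shortest nonzero dual vector is at most $r/2$. A linear change of variables turns this into the following statement.

> Let $\mathcal E\subset\mathbb R^r$ be a nondegenerate closed ellipsoid centered at the origin. If $\max_{z\in\mathcal E}\langle\xi,z\rangle\ge r$ for all nonzero $\xi\in\mathbb Z^r$, then every translate of $\mathcal E$ meets $2\mathbb Z^r$.

Let $r=K-1$. For a gap partition, define $\Gamma:\mathbb R^m\to\mathbb R^r$ by $(\Gamma\zeta)_j=\sum_{e\in C_j}\zeta_e$. Let

$$\mathcal E=\left\{K^{-2}(t\tau\,\Gamma\alpha+\delta u):\ t\in\mathbb R,\ u\in\mathbb R^r,\ t^2+\|u\|^2\le1\right\}.$$

Then

$$\max_{z\in\mathcal E}\langle\xi,z\rangle=K^{-2}\sqrt{\tau^2\langle\xi,\Gamma\alpha\rangle^2+\delta^2\|\xi\|^2}.$$

This is less than $r$ only if $\|\xi\|_\infty\le H:=K^3/\delta$ and $|\langle\xi,\Gamma\alpha\rangle|\le K^3/\tau$.

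If $\|\xi\|_\infty=k\ge1$, some coordinate of $\alpha$ has coefficient $\pm k$ in $\langle\xi,\Gamma\alpha\rangle$. The second condition then has probability at most $2K^3/(\tau Dk)$. There are at most $2K(3k)^{K-2}$ integer vectors $\xi$ of this norm. We sum over $k\le H$ and over the gap partitions. The probability that the condition on $\mathcal E$ fails for some partition is at most

$$K^{2K}\,\frac{4K^4(3H)^{K-2}}{\tau D}=64K^{2K+7}(30K^7)^{K-2}\sqrt{\frac{\ell R^{K-2}}{D^K}}\le K^{13K-11}\,K^{-13K}<\frac12 .$$

Here we used (3) and $64\le K^4$.

Suppose that it does not fail, and fix a partition and $\sigma$. Then $\Gamma\alpha+\mathcal E$ meets $\Gamma\sigma+2\mathbb Z^r$. So there are $t,u_1,\dots,u_r\in[-1,1]$ such that

$$\alpha'=\alpha+K^{-2}\Big(t\,\tau\alpha+\sum_j u_j\,\delta\mathbf 1_{e_j}\Big)$$

satisfies $\Gamma\alpha'\in\Gamma\sigma+2\mathbb Z^r$.

For each $j$ and each $e\in C_j\setminus\{e_j\}$, choose $c_e\in[-1,1]$ with $\alpha'_e+c_e\in\sigma_e+2\mathbb Z$. Put

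$$\beta=\alpha'+\sum_j\ \sum_{e\in C_j\setminus\{e_j\}}c_e(\mathbf 1_e-\mathbf 1_{e_j}).$$

Every coordinate of $\beta$ other than the representatives is an integer of the required parity. Since $\Gamma\beta=\Gamma\alpha'$, the same holds for the representatives. The coefficients of the vectors (6) in $\beta-\alpha$ are $t/K^2$, $u_j/K^2$ and $c_e/K^2$, as required. ∎

## Appendix D. Proof of Corollary 7

Let $U=K\Lambda^{1-1/(K-1)}\lambda^{1+1/(K-1)}$, and note that $U\ge\max(K,\sqrt\Lambda)$.

If $d+1>1/\gamma$, then $U=K\Lambda^2$ and the claim follows from (1). If $K-1\le\log\Lambda$, then $K=O(\log U)$ and the claim follows from Theorem 5. In the remaining case, $\lambda=\log(d+1)$ and $\Lambda^{1/(K-1)}\le2$. It then suffices to achieve $2^{O(K\log K\cdot\Lambda\lambda)}$ expected mistakes.

We use the one-versus-all scheme of Beygelzimer et al. (2019), with Algorithm 2 in place of the Perceptron. Each class has its own copy of Algorithm 2, with the two labels *yes* and *no*. With $q$ and $s$ as in Appendix A, the parameters are $n=2qs(K-1)\ge16$ and $L=\lceil\log(8K^2/\gamma)\rceil$.

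- If some copy answers *yes*, guess its class. If the guess is wrong, that copy stores a record.
- If all copies answer *no*, guess uniformly at random. If the guess is right, the copy of that class stores a record.

Every stored answer is wrong. In rounds of the first kind, each mistake creates a record. In rounds of the second kind, a mistake is $K-1$ times as likely as a record. So the expected number of mistakes is at most $K-1$ times the expected number of records.

For the copy of class $i$, consider

$$p=4^{-n}\Big(2\prod_{j\ne i}P(z_{ij})-\prod_{j\ne i}\bar P(z_{ij})\Big).$$

The bracket is a signed sum of $2^{K-1}\le2^n$ products of $n$ affine functions. Each of these functions has a coefficient vector of norm at most 1 and is bounded by 2 on the unit ball. Thus $p=\langle c,\phi(\cdot)\rangle$ with $\|c\|\le1$, and $|p|\le1$ on the unit ball.

By (8), $p$ is positive on examples of class $i$ and negative on all other examples. In both cases $|p|\ge4^{-n}2^{-ns-1}\ge2^{-nL}$. Every record $(x,g)$ of this copy therefore has $\chi_{\textit{no}}(g)\,p(x)=|p(x)|/2$.

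Since $11/\sqrt Q<1/2$, Theorem 3 with $\mathcal P=\{p\}$ shows that level $Q+1$ stays empty. Each copy thus stores at most $Q^5$ records. The expected number of mistakes is at most

$$K^2Q^5=2^{O(K\log K\cdot\Lambda\lambda)}.\qquad∎$$
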